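# A Short Proof of the Edge Element Error Estimate for Optimal Control of the Stationary Maxwell System with Gauss Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yousept and Zou [*SIAM J. Numer. Anal.*, 55 (2017), pp. 2787–2810] proved an $\boldsymbol H(\mathbf{curl})$ error bound of order $\gamma(h)+h^s$ for a regularized edge element method for the optimal control of the stationary Maxwell system, where $\gamma(h)$ is the regularization parameter. The bound assumes that the desired field obeys the Gauss law and that the optimal state and adjoint state lie in $\boldsymbol H^s(\mathbf{curl})$ with $1/2<s\le 1$. We give a short proof of it. State and adjoint state are merged into one complex field, whose equation is coercive on all of $\boldsymbol H_0(\mathbf{curl})$ even without regularization. The bound then follows from the Lax–Milgram lemma, one Céa-type inequality, and the classical interpolation estimate. No Poincaré–Friedrichs inequality, inf-sup condition, Helmholtz decomposition, or compactness argument is needed.

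**Key words.** Maxwell equations, optimal control, edge elements, complex coercivity, error estimates

**AMS subject classifications.** 65N30, 65N15, 78M10, 78M50

## 1. Introduction

The subject of this note is the optimal control problem

$$
\min\; J(\boldsymbol E,\boldsymbol u):=\frac12\int_\Omega\epsilon|\boldsymbol E-\boldsymbol E_d|^2\,dx+\frac\kappa2\int_\Omega\epsilon|\boldsymbol u|^2\,dx, \tag{P}
$$

in which the electric field $\boldsymbol E$ and the control $\boldsymbol u$ are constrained by

$$
\begin{cases}
\mathbf{curl}\,(\mu^{-1}\mathbf{curl}\,\boldsymbol E)=\epsilon\boldsymbol u&\text{in }\Omega,\\
\operatorname{div}(\epsilon\boldsymbol E)=\rho,\quad \operatorname{div}(\epsilon\boldsymbol u)=0&\text{in }\Omega,\\
\boldsymbol E\times\boldsymbol n=0&\text{on }\partial\Omega.
\end{cases}\tag{1}
$$

The desired field is assumed to satisfy $\operatorname{div}(\epsilon\boldsymbol E_d)=\rho$. All hypotheses on the data are listed in section 2.

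Building on the regularized schemes of [5, 7], Yousept and Zou [14] discarded both divergence constraints and discretized (P) in the lowest-order edge element space $\boldsymbol{\mathcal{ND}}_h$:

$$
\begin{cases}
\displaystyle\min_{\boldsymbol E_h,\boldsymbol u_h\in\boldsymbol{\mathcal{ND}}_h}J(\boldsymbol E_h,\boldsymbol u_h)\quad\text{such that, for all }\boldsymbol v_h\in\boldsymbol{\mathcal{ND}}_h,\\[2mm]
\displaystyle\int_\Omega\mu^{-1}\mathbf{curl}\,\boldsymbol E_h\cdot\mathbf{curl}\,\boldsymbol v_h+\gamma(h)\,\epsilon\boldsymbol E_h\cdot\boldsymbol v_h\,dx=\int_\Omega\epsilon(\boldsymbol u_h+\gamma(h)\nabla\chi_h)\cdot\boldsymbol v_h\,dx.
\end{cases}\tag{P$_h$}
$$

Here $\chi_h$ is a discrete electrostatic potential, defined in (9). Their main result [14, Theorem 4.10] says that the optimal state, adjoint state, and control are approximated in $\boldsymbol H(\mathbf{curl})$ with error at most $c(\gamma(h)+h^s)$, provided the optimal state and adjoint state belong to $\boldsymbol H^s(\mathbf{curl})$ with $1/2<s\le1$.

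The apparent obstacle is that the curl-curl form vanishes on gradients, so the coercivity of the discrete state equation degenerates as $\gamma(h)\to0$. The proof in [14] overcomes this in several steps. It establishes discrete Gauss laws, introduces a projection through a discrete mixed problem, derives an error identity for that projection, and closes the estimate with the uniform discrete Poincaré–Friedrichs inequality. Related control problems have likewise been treated through mixed formulations [3, 13]. We are not aware of another proof of the estimate.

Our observation is that the coupled optimality system does not degenerate. If $\overline{\boldsymbol E}$ is the optimal state, $\overline{\boldsymbol p}$ the adjoint state, and $\beta=\kappa^{-1/2}$, then $\overline{\boldsymbol z}=\overline{\boldsymbol E}-\mathrm i\beta\overline{\boldsymbol p}$ solves

$$
\mathbf{curl}\,(\mu^{-1}\mathbf{curl}\,\overline{\boldsymbol z})+\mathrm i\beta\epsilon\,\overline{\boldsymbol z}=\mathrm i\beta\epsilon\,\boldsymbol E_d. \tag{2}
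$$

This has the form of a time-harmonic eddy current equation with positive conductivity everywhere. It is coercive on the whole of $\boldsymbol H_0(\mathbf{curl})$, and it implies the Gauss laws. Problem (P$_h$) is the Galerkin method for (2), perturbed by one term of size $\gamma(h)$, so a single test function gives the error estimate (Theorem 4.4). The same inequality gives strong convergence without extra regularity when $\gamma(h)\to0$ (Theorem 4.3). Three hypotheses of [14] become unnecessary: connectedness of $\partial\Omega$, quasi-uniformity of the meshes beyond shape regularity, and the restriction $0<\gamma(h)\le c$.

The ingredients are not new. Passing from an elliptic optimality system to a complex equation is known from domain decomposition, see Benamou and Després [2], and Choi et al. [4] use the corresponding complex factorization of the Schur complement. The coercivity of the eddy current form is standard [1]. The $\kappa$-weighted norm used below is the one behind the robust solvers of Schöberl, Simon, and Zulehner [12] and, for eddy current control, of Kolmbauer and Langer [9]. Céa-type estimates for the coupled state and adjoint state appear in Langer et al. [10] and in Gaspoz et al. [8]. The closest of these is [8, Remarks 2.5 and 3.3], whose constant depends on the coercivity constant of the state equation. That constant is zero for the curl-curl form on $\boldsymbol H_0(\mathbf{curl})$. The contribution of this note is to see that the coupling alone provides the stability needed for (P) and (P$_h$).

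The argument relies on the structure of (P): control and observation act on all of $\Omega$ with the same weight, and there are no pointwise constraints. As in [14], the constant depends on $\kappa$. We do not reprove the separate results of [14] on divergence errors in fractional negative norms (Theorem 4.7 there) and on the uncontrolled problem (Corollary 4.12 there).

Section 2 fixes the notation. Section 3 derives the optimality systems from the complex equation, and section 4 proves the estimates.

## 2. Preliminaries

All function spaces are real, and $\boldsymbol Y^{\mathbb C}:=\boldsymbol Y+\mathrm i\boldsymbol Y$ is the complexification of a space $\boldsymbol Y$. An asterisk denotes complex conjugation, and an overline marks an optimal quantity. We write $\boldsymbol H_0(\mathbf{curl})$ for the fields in $\boldsymbol H(\mathbf{curl})$ with zero tangential trace. This space is the closure of $\boldsymbol C_0^\infty(\Omega)$ and contains $\nabla H_0^1(\Omega)$. The space $\boldsymbol H^s(\mathbf{curl})$ consists of the fields that lie in $\boldsymbol H^s(\Omega)$ together with their curl.

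**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^3$ is bounded and Lipschitz. The real coefficients $\epsilon,\mu\in L^\infty(\Omega)$ are bounded below by positive constants, and $\kappa>0$. The data $\boldsymbol E_d\in\boldsymbol L^2(\Omega)$ and $\rho\in L^2(\Omega)$ satisfy*

$$
\int_\Omega\epsilon\boldsymbol E_d\cdot\nabla\psi\,dx=-(\rho,\psi)_{L^2(\Omega)}\qquad\forall\psi\in H_0^1(\Omega). \tag{3}
$$

This assumption is in force throughout. With $\beta:=\kappa^{-1/2}$, define

$$
(\boldsymbol w,\boldsymbol v)_\epsilon:=\int_\Omega\epsilon\,\boldsymbol w\cdot\boldsymbol v^*\,dx,\qquad
a(\boldsymbol w,\boldsymbol v):=\int_\Omega\mu^{-1}\mathbf{curl}\,\boldsymbol w\cdot\mathbf{curl}\,\boldsymbol v^*\,dx,
$$

$$
b(\boldsymbol w,\boldsymbol v):=a(\boldsymbol w,\boldsymbol v)+\mathrm i\beta(\boldsymbol w,\boldsymbol v)_\epsilon,\qquad
\|\boldsymbol v\|_\epsilon^2:=(\boldsymbol v,\boldsymbol v)_\epsilon,\qquad
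\|\boldsymbol v\|_\beta^2:=a(\boldsymbol v,\boldsymbol v)+\beta\|\boldsymbol v\|_\epsilon^2.
$$

The norm $\|\cdot\|_\beta$ is equivalent to the $\boldsymbol H(\mathbf{curl})$-norm. For all $\boldsymbol v,\boldsymbol w\in\boldsymbol H_0(\mathbf{curl})^{\mathbb C}$ and all $\gamma\ge0$,

$$
|b(\boldsymbol w,\boldsymbol v)|\le\|\boldsymbol w\|_\beta\|\boldsymbol v\|_\beta,\qquad
\big|\,b(\boldsymbol v,\boldsymbol v)+\gamma\|\boldsymbol v\|_\epsilon^2\,\big|\ge\tfrac1{\sqrt2}\|\boldsymbol v\|_\beta^2. \tag{4}
$$

The first bound is the Cauchy–Schwarz inequality. For the second, the number $\zeta=b(\boldsymbol v,\boldsymbol v)+\gamma\|\boldsymbol v\|_\epsilon^2$ has $\operatorname{Re}\zeta\ge a(\boldsymbol v,\boldsymbol v)$ and $\operatorname{Im}\zeta=\beta\|\boldsymbol v\|_\epsilon^2$, and $\sqrt2\,|\zeta|\ge\operatorname{Re}\zeta+\operatorname{Im}\zeta$.

We use the Lax–Milgram lemma in its complex form [11, Chapter 2]. If $B$ is a bounded sesquilinear form on a complex Hilbert space and $|B(v,v)|\ge\alpha\|v\|^2$ for some $\alpha>0$ and all $v$, then $B(z,\cdot)=F$ has a unique solution $z$ for every bounded antilinear functional $F$.

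## 3. Mathematical analysis

In weak form, (P) asks to minimize $J$ over the pairs $(\boldsymbol E,\boldsymbol u)\in\boldsymbol H_0(\mathbf{curl})\times\boldsymbol L^2(\Omega)$ such that

$$
a(\boldsymbol E,\boldsymbol v)=(\boldsymbol u,\boldsymbol v)_\epsilon,\qquad
(\boldsymbol E,\nabla\psi)_\epsilon=-(\rho,\psi)_{L^2(\Omega)},\qquad
(\boldsymbol u,\nabla\psi)_\epsilon=0 \tag{5}
$$

for all $\boldsymbol v\in\boldsymbol H_0(\mathbf{curl})$ and $\psi\in H_0^1(\Omega)$. One lemma solves both this problem and its discretization.

**Lemma 3.1.** *Let $\boldsymbol Y$ be a closed subspace of $\boldsymbol H_0(\mathbf{curl})$, let $\gamma\ge0$, and let $\boldsymbol g\in\boldsymbol L^2(\Omega)$. Exactly one triple $(\boldsymbol E,\boldsymbol p,\boldsymbol u)\in\boldsymbol Y^3$ satisfies*

$$
a(\boldsymbol E,\boldsymbol v)+\gamma(\boldsymbol E,\boldsymbol v)_\epsilon=(\boldsymbol u+\gamma\boldsymbol g,\boldsymbol v)_\epsilon\qquad\forall\boldsymbol v\in\boldsymbol Y, \tag{6a}
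$$

$$
a(\boldsymbol p,\boldsymbol v)+\gamma(\boldsymbol p,\boldsymbol v)_\epsilon=(\boldsymbol E-\boldsymbol E_d,\boldsymbol v)_\epsilon\qquad\forall\boldsymbol v\in\boldsymbol Y, \tag{6b}
$$

$$
\boldsymbol u=-\kappa^{-1}\boldsymbol p. \tag{6c}
$$

*The field $\boldsymbol z:=\boldsymbol E-\mathrm i\beta\boldsymbol p$ solves*

$$
b(\boldsymbol z,\boldsymbol v)+\gamma(\boldsymbol z-\boldsymbol g,\boldsymbol v)_\epsilon=\mathrm i\beta(\boldsymbol E_d,\boldsymbol v)_\epsilon\qquad\forall\boldsymbol v\in\boldsymbol Y^{\mathbb C}, \tag{7}
$$

*and $(\boldsymbol E,\boldsymbol u)$ is the unique minimizer of $J$ among all pairs in $\boldsymbol Y\times\boldsymbol L^2(\Omega)$ that satisfy* (6a).

*Proof.* By (4) and the Lax–Milgram lemma, (7) has a unique solution $\boldsymbol z\in\boldsymbol Y^{\mathbb C}$. It suffices to test (7) with real $\boldsymbol v$. If we write $\boldsymbol z=\boldsymbol E-\mathrm i\beta\boldsymbol p$ and $\boldsymbol u=-\beta^2\boldsymbol p$, then the real part of (7) is (6a), and the imaginary part is $-\beta$ times (6b). So (6) is equivalent to (7).

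Let $(\boldsymbol E+\boldsymbol e,\boldsymbol u+\boldsymbol w)\in\boldsymbol Y\times\boldsymbol L^2(\Omega)$ also satisfy (6a), so that $a(\boldsymbol e,\boldsymbol v)+\gamma(\boldsymbol e,\boldsymbol v)_\epsilon=(\boldsymbol w,\boldsymbol v)_\epsilon$ for all $\boldsymbol v\in\boldsymbol Y$. Testing this with $\boldsymbol p$ and (6b) with $\boldsymbol e$ gives $(\boldsymbol E-\boldsymbol E_d,\boldsymbol e)_\epsilon=(\boldsymbol w,\boldsymbol p)_\epsilon=-\kappa(\boldsymbol u,\boldsymbol w)_\epsilon$. The cross terms in $J$ therefore cancel:

$$
J(\boldsymbol E+\boldsymbol e,\boldsymbol u+\boldsymbol w)=J(\boldsymbol E,\boldsymbol u)+\tfrac12\|\boldsymbol e\|_\epsilon^2+\tfrac\kappa2\|\boldsymbol w\|_\epsilon^2.\qquad∎
$$

Let $(\overline{\boldsymbol E},\overline{\boldsymbol p},\overline{\boldsymbol u})$ be the triple of Lemma 3.1 for $\boldsymbol Y=\boldsymbol H_0(\mathbf{curl})$ and $\gamma=0$. Then $\overline{\boldsymbol z}:=\overline{\boldsymbol E}-\mathrm i\beta\overline{\boldsymbol p}$ satisfies

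$$
b(\overline{\boldsymbol z},\boldsymbol v)=\mathrm i\beta(\boldsymbol E_d,\boldsymbol v)_\epsilon\qquad\forall\boldsymbol v\in\boldsymbol H_0(\mathbf{curl})^{\mathbb C}. \tag{8}
$$

**Theorem 3.2.** *The pair $(\overline{\boldsymbol E},\overline{\boldsymbol u})$ is the unique solution of* (P), *and $\operatorname{div}(\epsilon\overline{\boldsymbol p})=0$.*

*Proof.* Taking $\boldsymbol v=\nabla\psi$ in (6a) and (6b) gives $(\overline{\boldsymbol u},\nabla\psi)_\epsilon=0$ and $(\overline{\boldsymbol E}-\boldsymbol E_d,\nabla\psi)_\epsilon=0$. By (3), the pair satisfies (5), and by (6c), $\operatorname{div}(\epsilon\overline{\boldsymbol p})=0$. Lemma 3.1 shows that the pair is the unique minimizer even over the larger set defined by the first equation of (5) alone. ∎

Equations (6) and the Gauss laws just obtained form the optimality system [14, (11)]. Hence $\overline{\boldsymbol p}$ is the adjoint state of that paper.

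## 4. Finite element method

Let $\Omega$ now be a Lipschitz polyhedron, with a shape-regular family of conforming tetrahedral meshes of maximal element diameter $h$. Let $\boldsymbol{\mathcal{ND}}_h\subset\boldsymbol H_0(\mathbf{curl})$ be the lowest-order Nédélec space of the first family, and let $\Theta_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. The parameter $\gamma(h)\ge0$ is arbitrary.

The potential $\chi_h\in\Theta_h$ is defined by

$$
(\nabla\chi_h,\nabla\psi_h)_\epsilon=-(\rho,\psi_h)_{L^2(\Omega)}\qquad\forall\psi_h\in\Theta_h. \tag{9}
$$

By (3), $\nabla\chi_h$ is the $(\cdot,\cdot)_\epsilon$-orthogonal projection of $\boldsymbol E_d$ onto $\nabla\Theta_h$. In particular,

$$
\|\nabla\chi_h\|_\epsilon\le\|\boldsymbol E_d\|_\epsilon. \tag{10}
$$

Apply Lemma 3.1 with $\boldsymbol Y=\boldsymbol{\mathcal{ND}}_h$, $\gamma=\gamma(h)$, and $\boldsymbol g=\nabla\chi_h$, and call the resulting triple $(\overline{\boldsymbol E}_h,\overline{\boldsymbol p}_h,\overline{\boldsymbol u}_h)$. Since $\overline{\boldsymbol u}_h\in\boldsymbol{\mathcal{ND}}_h$, the pair $(\overline{\boldsymbol E}_h,\overline{\boldsymbol u}_h)$ is the unique solution of (P$_h$). System (6) is now the discrete optimality system [14, (33)], so $\overline{\boldsymbol p}_h$ is the discrete adjoint state. The field $\overline{\boldsymbol z}_h:=\overline{\boldsymbol E}_h-\mathrm i\beta\overline{\boldsymbol p}_h$ satisfies

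$$
b(\overline{\boldsymbol z}_h,\boldsymbol v)+\gamma(h)(\overline{\boldsymbol z}_h-\nabla\chi_h,\boldsymbol v)_\epsilon=\mathrm i\beta(\boldsymbol E_d,\boldsymbol v)_\epsilon\qquad\forall\boldsymbol v\in\boldsymbol{\mathcal{ND}}_h^{\mathbb C}. \tag{11}
$$

The only finite element result we import is the classical interpolation estimate [1, 6], [11, Theorem 5.41]. It is a property of the space $\boldsymbol{\mathcal{ND}}_h$ alone, and [14] quotes it from the literature as well.

**Lemma 4.1.** *For $1/2<s\le1$, the Nédélec interpolation operator $\boldsymbol{\mathcal N}_h$ maps $\boldsymbol H^s(\mathbf{curl})\cap\boldsymbol H_0(\mathbf{curl})$ into $\boldsymbol{\mathcal{ND}}_h$, and*

$$
\|\boldsymbol v-\boldsymbol{\mathcal N}_h\boldsymbol v\|_{\boldsymbol H(\mathbf{curl})}\le c\,h^s\|\boldsymbol v\|_{\boldsymbol H^s(\mathbf{curl})}
$$

*with $c$ independent of $h$ and $\boldsymbol v$.*

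We apply $\boldsymbol{\mathcal N}_h$ to complex fields by interpolating their real and imaginary parts.

### 4.1. Convergence analysis for (P$_h$)

Separating real and imaginary parts and using (6c), we have

$$
\begin{aligned}
\mathcal E_h:={}&\|\overline{\boldsymbol E}_h-\overline{\boldsymbol E}\|_{\boldsymbol H(\mathbf{curl})}+\|\overline{\boldsymbol p}_h-\overline{\boldsymbol p}\|_{\boldsymbol H(\mathbf{curl})}+\|\overline{\boldsymbol u}_h-\overline{\boldsymbol u}\|_{\boldsymbol H(\mathbf{curl})}\\
\le{}& c\,\|\overline{\boldsymbol z}_h-\overline{\boldsymbol z}\|_\beta,
\end{aligned}\tag{12}
$$

where $c$ depends only on $\kappa$, $\epsilon$, and $\mu$. The next inequality contains the whole error analysis.

**Proposition 4.2.** *For every $\boldsymbol v_h\in\boldsymbol{\mathcal{ND}}_h^{\mathbb C}$,*

$$
\|\overline{\boldsymbol z}_h-\overline{\boldsymbol z}\|_\beta\le(1+\sqrt2)\,\|\overline{\boldsymbol z}-\boldsymbol v_h\|_\beta+\sqrt{2/\beta}\;\gamma(h)\big(\|\boldsymbol E_d\|_\epsilon+\|\boldsymbol v_h\|_\epsilon\big). \tag{13}
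$$

*Proof.* Put $\boldsymbol d:=\overline{\boldsymbol z}_h-\boldsymbol v_h$. Testing (8) and (11) with $\boldsymbol d$ and subtracting gives

$$
b(\boldsymbol d,\boldsymbol d)+\gamma(h)\|\boldsymbol d\|_\epsilon^2=b(\overline{\boldsymbol z}-\boldsymbol v_h,\boldsymbol d)+\gamma(h)(\nabla\chi_h-\boldsymbol v_h,\boldsymbol d)_\epsilon.
$$

By (4), (10), and $\|\boldsymbol d\|_\epsilon\le\beta^{-1/2}\|\boldsymbol d\|_\beta$,

$$
\tfrac1{\sqrt2}\|\boldsymbol d\|_\beta^2\le\Big(\|\overline{\boldsymbol z}-\boldsymbol v_h\|_\beta+\beta^{-1/2}\gamma(h)\big(\|\boldsymbol E_d\|_\epsilon+\|\boldsymbol v_h\|_\epsilon\big)\Big)\|\boldsymbol d\|_\beta.
$$

Cancel $\|\boldsymbol d\|_\beta$ and use $\|\overline{\boldsymbol z}_h-\overline{\boldsymbol z}\|_\beta\le\|\boldsymbol d\|_\beta+\|\overline{\boldsymbol z}-\boldsymbol v_h\|_\beta$. ∎

A first consequence is the convergence theorem [14, Theorem 4.5], proved there by discrete compactness. It is not needed for the error estimate.

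**Theorem 4.3.** *If $\gamma(h)\to0$ as $h\to0$, then $\mathcal E_h\to0$.*

*Proof.* For $\boldsymbol\varphi\in\boldsymbol C_0^\infty(\Omega)^{\mathbb C}$, take $\boldsymbol v_h=\boldsymbol{\mathcal N}_h\boldsymbol\varphi$ in (13). Lemma 4.1 yields

$$
\limsup_{h\to0}\|\overline{\boldsymbol z}_h-\overline{\boldsymbol z}\|_\beta\le(1+\sqrt2)\|\overline{\boldsymbol z}-\boldsymbol\varphi\|_\beta.
$$

The right-hand side can be made arbitrarily small by density, and (12) gives the claim. ∎

### 4.2. Error estimates

Interpolating $\overline{\boldsymbol z}$ itself gives [14, Theorem 4.10].

**Theorem 4.4.** *Let Assumption 2.1 hold on a Lipschitz polyhedron, let the meshes be shape-regular, and let $\gamma(h)\ge0$. If $\overline{\boldsymbol E},\overline{\boldsymbol p}\in\boldsymbol H^s(\mathbf{curl})$ for some $s\in(1/2,1]$, then*

$$
\|\overline{\boldsymbol E}_h-\overline{\boldsymbol E}\|_{\boldsymbol H(\mathbf{curl})}+\|\overline{\boldsymbol p}_h-\overline{\boldsymbol p}\|_{\boldsymbol H(\mathbf{curl})}+\|\overline{\boldsymbol u}_h-\overline{\boldsymbol u}\|_{\boldsymbol H(\mathbf{curl})}\le c\,(\gamma(h)+h^s)
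$$

*for every mesh of the family. The constant $c$ is independent of $h$, $\gamma(h)$, and the discrete solution.*

*Proof.* Take $\boldsymbol v_h=\boldsymbol{\mathcal N}_h\overline{\boldsymbol z}$. By Lemma 4.1, $\|\overline{\boldsymbol z}-\boldsymbol v_h\|_\beta\le ch^s$. Since $h\le\operatorname{diam}\Omega$, it follows that $\|\boldsymbol v_h\|_\epsilon\le\|\overline{\boldsymbol z}\|_\epsilon+ch^s\le c$. Insert both bounds into (13) and apply (12). ∎

*Remark 4.5.* The discrete Gauss laws [14, Proposition 4.3] played no role above, but they can be read off from (11). Since $\nabla\Theta_h\subset\boldsymbol{\mathcal{ND}}_h$, we may test with $\nabla\psi_h$ for $\psi_h\in\Theta_h$. Using (3) and (9), we get

$$
(\gamma(h)+\mathrm i\beta)\,(\overline{\boldsymbol z}_h-\boldsymbol E_d,\nabla\psi_h)_\epsilon=0.
$$

The first factor is nonzero. Hence $(\overline{\boldsymbol E}_h,\nabla\psi_h)_\epsilon=-(\rho,\psi_h)_{L^2(\Omega)}$ and $(\overline{\boldsymbol p}_h,\nabla\psi_h)_\epsilon=(\overline{\boldsymbol u}_h,\nabla\psi_h)_\epsilon=0$.
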